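# Honest confidence intervals for complier effects transported from many sites with rough nuisance functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study honest confidence intervals for a target-population complier effect when the instrumental-variable data come from $M$ sites. Each site has its own unknown covariate density, encouragement propensity and arm means. These functions and the target density are $\beta$-Hölder on $[0,1]^d$, and the target supplies as many covariate records as the sites together. We assume density bounds, overlap, bounded outcomes and valid monotone instruments.

If the conditional complier share and complier-weighted effect agree across the sites and the target, we determine the minimax expected length up to constants for every $\beta$, $d$ and list of site sizes $n_s$. For $\beta\le d/4$ and all $n_s\ge2$ it is $\min\{1,n_{\rm eff}^{-4\beta/(4\beta+d)}/a\}$, where $a\le 1/4$ is the first-stage floor and $n_{\rm eff}^2=\sum_s n_s^2$. Sample sizes therefore add in quadrature.

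If the target matches only the average of $M$ sites of equal size $n$, with $M$ at most polynomial in $n$, we determine the length up to constants for fixed $a$ and up to a logarithmic factor for all $a$. Every order $k\ge3$ of bias correction then sets the rate in some range of $M$. As a consequence, averaging a site-level estimator is suboptimal once $M\gg n^{1+12\beta/d}$, even when the sites agree.

## 1 Introduction

A complier effect can be transported to a new population if two conditional quantities carry over: the complier share and the complier-weighted effect. Baseline outcomes and the assignment of encouragement need not carry over. With several source studies, the same premise leaves each study with its own nuisance functions. This paper asks what replication is worth when those functions are rough.

The starting point is CausalSmith [2026], which treats one source of size $n$, a scalar covariate and Hölder exponent $1/8$. It shows that the minimax expected length of honest intervals has order $\min\{1,n^{-1/3}/a\}$, where $a$ is a floor on the transported first stage. A cubic bias correction attains this order. We keep its causal and regularity restrictions at each of $M$ independent sites, allow any smoothness and dimension, and take a target covariate sample as large as the sites combined. There are then two natural transport restrictions, and they give different answers.

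Under *common transport*, every site has the target's conditional complier share and complier-weighted effect. Theorem 1 gives the frontier up to constants for arbitrary site sizes. For a scalar covariate, exponent $1/8$ and all $n_s\ge2$, it is
$$
\min\Big\{1,\ \Big(\sum_s n_s^2\Big)^{-1/6}\Big/a\Big\}.
$$
Information is counted in pairs of records from the same site. Enlarging one study eightfold improves the rate as much as running it 64 times. The result includes sites with only two records, where no site-specific function can be estimated.

Under *average transport*, the target matches only the average of the sites. Take $M$ sites of size $n$, with $M$ at most polynomial in $n$ and $a$ fixed. For the same smoothness and dimension, Theorem 2 gives the order
$$
\max_{k\ge1}\ (Mn^k)^{-k/(10k-8)}.
$$
Pairs set the rate up to $M=n^{5/2}$, triples up to $n^8$, quadruples up to $n^{16}$, and so on. With one source the cubic term is a correction that costs nothing in rate. With many sources it becomes a barrier, and so does every higher term. Theorem 2 also covers weak first stages, up to a logarithmic factor. There monotonicity caps the higher-order branches, and the length need not be proportional to $1/a$.

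Both upper bounds come from one lemma on integrals of products of marked densities. The converse under average transport perturbs the covariate density at a coarse scale and confounds the instrument at a finer one. No $k-1$ records from a site can then detect the change in the effect.

Section 2 reviews earlier work, Section 3 gives the model, and Section 4 states the results. Section 5 interprets them and lists what remains open. Appendices A and B prove the upper and lower bounds, and Appendix C assembles the theorems.

## 2 Related work

The closest result is CausalSmith [2026, Theorem 1], which is the case $M=1$, $d=1$, $\beta=1/8$ of our Theorem 1. We take from that paper the criterion, the marked-density representation and the realization of perturbed cell probabilities without defiers. We also use its argument of integrating coverage over a continuum of effects. Identification and regular inference for transported complier effects are developed by Rudolph and van der Laan [2017] and Chen and Huang [2025]. Zeng et al. [2025] give minimax bounds for rough transport functionals with one source. Inverting an affine score goes back to Anderson and Rubin [1949].

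For one population, smooth integral functionals have a parametric regime and a quadratic regime [Bickel and Ritov, 1988; Birgé and Massart, 1995; Kerkyacharian and Picard, 1996]. Robins et al. [2008, 2017] develop higher-order corrections for causal functionals, including hyperbolic truncation of third-order terms. Our Lemma 1 is a truncation of that kind for arbitrary order and weighted sums over sites. Lemma 4 follows the cellwise mixture calculations of Birgé and Massart [1995] and Robins et al. [2009].

Matching many moments is familiar from nonsmooth functionals [Lepski et al., 1999] and from learning a population of binomial parameters [Tian et al., 2017]. Here the functional is smooth, and higher moments matter because its bias accumulates over sites.

Transport from several trials is studied by Dahabreh et al. [2023]. Clark et al. [2023] allow heterogeneous trials and use the equally weighted average of the transported means, which motivates our second restriction. Our ratio of pooled within-site products is a local version of the Mantel–Haenszel risk difference, whose behavior under sparse stratification was studied by Greenland and Robins [1985].

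Site-specific nuisances are incidental parameters in the sense of Neyman and Scott [1948]. For finite-dimensional ones, Bonhomme et al. [2024] show that higher-order orthogonalization permits root-total-sample-size inference with polynomially many units. Lin and Zeng [2010] show that parametric meta-analysis from summary estimates loses no asymptotic efficiency. Theorem 2 and Corollary 2 quantify how both conclusions fail with Hölder nuisances. We know of no earlier minimax characterization for either of our multi-site models, even with a strong instrument.

## 3 Model, transport restrictions and length criterion

Fix $d\ge1$, $\beta>0$, $0<c_f<1<C_f$, $L>1$ and $\alpha\in(0,1)$, and put
$$\gamma=\beta/d .$$
The Hölder norm of a function on $[0,1]^d$ is the largest of the supremum norms of its derivatives of order below $\beta$ and the Hölder seminorms, of exponent $\beta-\lceil\beta\rceil+1$, of the highest such derivatives. Constants in $\lesssim$ and $\asymp$ depend only on the fixed parameters. In statements about average transport they may also depend on the exponent $\nu$ of Theorem 2.

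### 3.1 Sites and the observed experiment

Every site, and the target, has a law for $(X,D(0),D(1),Y(0),Y(1))$. Here $X\in[0,1]^d$, the potential receipts $D(z)$ are binary, and the potential outcomes $Y(t)$ lie in $[0,1]$. Write $C=1\{D(1)>D(0)\}$.

**Assumption 1 (Sampling).** Site $s\in\{1,\dots,M\}$ supplies $n_s\ge1$ i.i.d. records $(X,Z,D,Y)$. The target supplies $N=\sum_sn_s$ i.i.d. covariates. All samples are independent.

**Assumption 2 (Valid monotone instruments).** In every population $D(1)\ge D(0)$. At every site the binary encouragement $Z$ is independent of the potential variables given $X$, and $D=D(Z)$, $Y=Y(D)$.

**Assumption 3 (Regularity).** The site densities $f_s$ and the target density $f_{\rm T}$ take values in $[c_f,C_f]$. The propensities $e_s(x)=P_s(Z=1\mid X=x)$ take values in $[1/4,3/4]$. These functions, and the arm means $m_{Azs}(x)=E_s[A\mid X=x,Z=z]$ for $A\in\{Y,D\}$, have Hölder norm at most $L$.

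Let $\Delta_{As}=m_{A1s}-m_{A0s}$. Under these assumptions [CausalSmith, 2026, Lemma 1],
$$
\Delta_{Ds}(x)=E_s[C\mid X=x],\qquad \Delta_{Ys}(x)=E_s[(Y(1)-Y(0))C\mid X=x].
$$
In particular,
$$|\Delta_{Ys}|\le\Delta_{Ds}.\tag{1}$$

### 3.2 Two transport restrictions

Let $\delta_D$ and $\delta_Y$ be the same two conditional expectations in the target. Set
$$
T_A=\int f_{\rm T}\delta_A,\qquad \mu=T_D,\qquad \theta=T_Y/\mu\in[-1,1].
$$
Thus $\mu$ is the target complier share and $\theta$ is the target complier effect.

**Definition 1 (Model classes).** Both classes impose Assumptions 1–3 and $\mu>0$. For $A\in\{Y,D\}$ and almost every $x$:

- **(Common transport.)** $\mathcal M^{\rm com}$ requires $\delta_A=\Delta_{As}$ for every $s$.
- **(Average transport.)** $\mathcal M^{\rm av}$ requires $\delta_A=M^{-1}\sum_s\Delta_{As}$.

We have $\mathcal M^{\rm com}\subseteq\mathcal M^{\rm av}$, with equality when $M=1$.

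### 3.3 Honesty and expected length

**Definition 2 (Length frontier).** A measurable random interval $I\subseteq[-1,1]$ is honest over $\mathcal M$ if $P(\theta\in I)\ge1-\alpha$ for every $P\in\mathcal M$. For $0<a\le1/4$, let
$$
\mathcal L(a)=\inf_{I\text{ honest over }\mathcal M}\ \sup_{P\in\mathcal M:\ a\le\mu(P)\le1/4}E_P|I| .
$$
We write $\mathcal L^{\rm com}$ and $\mathcal L^{\rm av}$ for the frontiers of the two classes.

## 4 Main results and attaining intervals

### 4.1 Pair representation and score interval

The marks $1\{Z=z\}$ and $A1\{Z=z\}$ at site $s$ have marked densities
$$q_{zs}=f_se_s^z(1-e_s)^{1-z},\qquad r_{Azs}=q_{zs}m_{Azs}.$$
Define
$$
W_s=q_{0s}q_{1s},\qquad G_{As}=r_{A1s}q_{0s}-r_{A0s}q_{1s}=W_s\Delta_{As}.\tag{2}
$$
Both are bilinear in the law of site $s$, and $W_s$ takes values in $[c_f^2/16,C_f^2]$. For any probability weights $\omega_s$,
$$
\delta_A=\frac{\sum_s\omega_sG_{As}}{\sum_s\omega_sW_s}\ \text{ on }\mathcal M^{\rm com},
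\qquad
\delta_A=\frac1M\sum_s\frac{G_{As}}{W_s}\ \text{ on }\mathcal M^{\rm av}.\tag{3}
$$
The first identity divides after pooling, so its higher-order corrections can combine pairs from different sites. The second divides within each site, so its corrections need longer tuples from a single site.

**Definition 3 (Score interval).** Given estimators $\widehat T_Y,\widehat T_D$ and numbers $\varepsilon,\sigma\ge0$, let
$$
I(\varepsilon,\sigma)=\Big\{v\in[-1,1]:\ |\widehat T_Y-v\widehat T_D|\le3\big(\varepsilon|\widehat T_D|+\sigma\sqrt{2/\alpha}\big)\Big\},
$$
replaced by $\{0\}$ if it is empty. The term in $\varepsilon$ absorbs bias proportional to the unknown first stage.

### 4.2 The frontier under common transport

Let $\rho\in(0,1)$ be the solution of
$$
\sum_{s:\,n_s\ge2}\min\big\{n_s\rho^2,\ n_s^2\rho^{2+1/(2\gamma)}\big\}=1,\tag{4}
$$
and put $\rho=1$ if every $n_s$ equals one.

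**Theorem 1 (Common transport).** For all $M$, all site sizes and all $0<a\le1/4$,
$$\mathcal L^{\rm com}(a)\asymp\min\{1,\rho/a\}.$$
A single honest interval satisfies $E_P|I|\lesssim\min\{1,\rho/\mu(P)\}$ at every $P\in\mathcal M^{\rm com}$. The lower bound also holds for arbitrary measurable confidence sets. If $\gamma\le1/4$ and some $n_s\ge2$, then
$$\rho=\Big(\sum_{s:\,n_s\ge2}n_s^2\Big)^{-2\gamma/(4\gamma+1)}.$$

### 4.3 The frontier under average transport

Now let $n_s=n\ge2$ for all $s$. For $k\ge1$ and $0<a\le1$, define
$$
R_k=(Mn^k)^{-\frac{k\gamma}{2k\gamma+k-1}},\qquad
U_k(a)=\big(Mn^ka^{2+1/(2\gamma)}\big)^{-\frac{\gamma}{2\gamma+1}}.
$$
Equation (4) gives $\rho=\max\{R_1,R_2\}$. For $\kappa\ge1$, set
$$
\ell_\kappa(a)=\min\Big\{1,\ \max\Big(\frac\rho a,\ \max_{k\ge3}\min\Big\{\frac{R_k}a,\ \kappa U_k(a)\Big\}\Big)\Big\}.
$$

**Theorem 2 (Average transport).** Fix $\nu>0$. There is $C_0=C_0(\gamma,\nu)$ such that the following holds with $\kappa=(\log_2n)^{C_0}$. For all $n\ge2$, $M\le n^\nu$ and $0<a\le1/4$,
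$$\ell_1(a)\lesssim\mathcal L^{\rm av}(a)\lesssim\ell_\kappa(a).$$
A single honest interval satisfies $E_P|I|\lesssim\ell_\kappa(\mu(P))$ at every $P\in\mathcal M^{\rm av}$.

The logarithm multiplies only the terms $U_k$. It does not affect the following consequences. Write
$$R=\max_{k\ge1}R_k,\qquad \nu_k=2\gamma k(k-1)+(k-1)^2-k .$$

**Corollary 1 (Phases and consistency).** Assume the conditions of Theorem 2.

1. We have $R\lesssim\mathcal L^{\rm av}(a)\lesssim R/a$. Moreover $R=\rho$ when $M\le n^{\nu_3}=n^{1+12\gamma}$. For each $k\ge3$, $R=R_k$ when $n^{\nu_k}\le M\le n^{\nu_{k+1}}$.
2. As $n\to\infty$, $\mathcal L^{\rm av}(a)\to0$ if and only if $a/\rho\to\infty$.

Call an estimator a *site average* if it has the form $M^{-1}\sum_s\psi(\mathcal S_s,\mathcal T)$. Here $\mathcal S_s$ is the sample of site $s$, $\mathcal T$ is the target sample, and $\psi$ may depend on $(n,M)$.

**Corollary 2 (The cost of averaging).** Assume the conditions of Theorem 2. Over $\mathcal M^{\rm com}$, the minimax root mean-square error for $T_Y$ among site averages has order $R$, whereas unrestricted estimators attain order $\rho$. The two rates agree for $M\le n^{1+12\gamma}$, and $R/\rho\to\infty$ when $M/n^{1+12\gamma}\to\infty$.

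## 5 Discussion and open questions

Take $d=1$ and $\beta=1/8$, with equal sites and fixed $a$. The common-transport length is $(Mn^2)^{-1/6}$ for every $M$. The average-transport length is as follows.

| Number of sites | Order $k$ | Length |
|---|---|---|
| $M\le n^{5/2}$ | 2 | $(Mn^2)^{-1/6}$ |
| $n^{5/2}\le M\le n^{8}$ | 3 | $(Mn^3)^{-3/22}$ |
| $n^{8}\le M\le n^{16}$ | 4 | $(Mn^4)^{-1/8}$ |
| $n^{16}\le M\le n^{53/2}$ | 5 | $(Mn^5)^{-5/42}$ |

Agreement between sites therefore has no value in rate for a few large studies. It has polynomial value for very many small ones.

Weak compliance changes the picture. For $M=n^4$ and the same smoothness, Theorem 2 gives
$$
\ell_1(a)=\begin{cases}
1,& a\le n^{-1},\\
n^{-1}/a,& n^{-1}\le a\le n^{-3/4},\\
n^{-7/10}a^{-3/5},& n^{-3/4}\le a\le n^{-7/11},\\
n^{-21/22}/a,& n^{-7/11}\le a\le1/4.
\end{cases}
$$
The third branch comes from (1). An error in a site's weight multiplies a contrast no larger than its complier share. Higher-order errors therefore shrink with the first stage. This is also why both models have the same consistency threshold.

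### 5.1 Open questions

We have not determined whether a logarithmic factor is needed on the branches $U_k$. The average-transport frontier is also open for unequal site sizes and for superpolynomial $M$.

Some restriction on $M$ is necessary. For fixed $n\ge2$ and fixed $a$, Remark 1 shows that $\mathcal L^{\rm av}(a)$ stays bounded away from zero as $M\to\infty$. By Theorem 1, $\mathcal L^{\rm com}(a)$ tends to zero.

### 5.2 Limitations

The procedures use the smoothness, the Hölder radius and the density bounds. Their calibration constants can be extracted from the proofs, but we have not optimized them and make no claim of numerical sharpness. All nuisance functions share one exponent, and the target sample is as large as the sites combined. The lower bound in Theorem 2 concerns intervals, as in Definition 2.

# Appendices

## A Upper-bound constructions and proofs

### A.1 Integrals of products of marked densities

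Partition $[0,1]^d$ into $2^l$ congruent boxes by halving the coordinates in turn. Let $\Pi_l$ be the orthogonal projection onto functions that are polynomials of degree below $\beta$ on each box. Its kernel is symmetric, is $\lesssim2^l$ in absolute value, and vanishes unless both arguments lie in one box.

Put $\Gamma_0=\Pi_0$ and $\Gamma_l=\Pi_l-\Pi_{l-1}$. For $F$ of bounded Hölder norm, Taylor's theorem gives
$$\|\Pi_lF-F\|_\infty+\|\Gamma_lF\|_\infty\lesssim2^{-\gamma l}.\tag{5}$$

A *block* of size $m$ for $F$ consists of i.i.d. pairs $(X_i,U_i)$, $i\le m$. We require $U_i\in[0,1]$, a covariate density $f\le C_f$, and $F(x)=f(x)E[U_1\mid X_1=x]$.

For $T\in\{\Pi_l,\Gamma_l\}$, the statistic $\widehat TF(x)=m^{-1}\sum_iU_iT(x,X_i)$ is unbiased for $TF(x)$. Its covariance function $c$ satisfies
$$m|c(x,x')|\le C_f\int|T(x,z)T(x',z)|\,dz+|TF(x)TF(x')|.$$
The kernel bounds then give
$$\sup|c|\lesssim2^l/m,\qquad \iint|c|\lesssim1/m.\tag{6}$$

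Partition the factors $\{1,\dots,j\}$ into *clusters* $B$, and consider
$$
\Psi=\int\prod_B\Big(\sum_s\omega_{Bs}\,\phi_{Bs}(x)\prod_{i\in B}F_{is}(x)\Big)dx.\tag{7}
$$
The weights $\omega_{Bs}>0$ and the functions $\phi_{Bs}$ are known, with $\sum_s\omega_{Bs}\lesssim1$ and $\|\phi_{Bs}\|_\infty\lesssim1$. No smoothness of $\phi_{Bs}$ is needed. Each $F_{is}$ has bounded Hölder norm and its own block of size $m_{is}$, and all blocks are independent. Constants in this subsection may depend on $j$.

For $l\in\mathbb N_0^j$, write $|l|=\sum_il_i$ and $|l_S|=\sum_{i\in S}l_i$. Let $\Psi_l$ and $\widehat\Psi_l$ be (7) with $F_{is}$ replaced by $\Gamma_{l_i}F_{is}$ and $\widehat\Gamma_{l_i}F_{is}$, respectively. For nonempty $S\subseteq\{1,\dots,j\}$, put
$$
v(S)=\prod_{B:\,B\cap S\ne\emptyset}\ \sum_s\omega_{Bs}^2\prod_{i\in B\cap S}m_{is}^{-1}.
$$

Fix $H=2^h\ge H'=2^{h'}\ge1$. Let $o^S\in\mathbb R^j$ have entries $h/|S|$ on $S$ and zero elsewhere, and let $\operatorname{dist}(l)=\min_S\|l-o^S\|_1$. With $u^+=u+(j/\gamma)\log_2(u+2)$, define
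$$
\Lambda(H)=\Big\{l:\ |l|\le\min\Big(h+\frac{\operatorname{dist}(l)}{8j},\,h^+\Big)\Big\},
$$
$$
\Lambda(H,H')=\{l\in\Lambda(H):\ l_3+\dots+l_j\le (h')^+\}.
$$
The term $\operatorname{dist}(l)$ removes the logarithms that the plain truncation $|l|\le h$ would produce.

**Lemma 1 (Product estimator).** We have $E\widehat\Psi_l=\Psi_l$, $\Psi=\sum_l\Psi_l$ and $\sum_{l\notin\Lambda(H)}|\Psi_l|\lesssim H^{-\gamma}$. For $\Lambda$ equal to $\Lambda(H)$ or $\Lambda(H,H')$,
$$
\operatorname{Var}\sum_{l\in\Lambda}\widehat\Psi_l\lesssim\sum_{S\ne\emptyset}v(S)V_{|S|},\qquad V_k=H^{1-1/k}.
$$
For $\Lambda(H,H')$ with $j\ge3$, one may instead take
$$V_k=\min\{H^{1-1/k},\ (h+2)^{j(2+1/\gamma)}(HH')^{1/2}\}.$$

*Proof.* **1. Bias.** Independence of the blocks gives unbiasedness. By (5), $|\Psi_l|\lesssim2^{-\gamma|l|}$ and $\Psi=\sum_l\Psi_l$. For tuples with at most $j$ entries,
$$\sum_{|l|>u^+}2^{-\gamma|l|}\lesssim(u^++2)^j2^{-\gamma u^+}\lesssim2^{-\gamma u}.\tag{8}$$
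This handles $|l|>h^+$. The other excluded tuples contribute at most a constant times $2^{-\gamma h}\sum_l2^{-\gamma\operatorname{dist}(l)/(8j)}$, which is $\lesssim H^{-\gamma}$.

**2. One noise term.** Write each empirical factor as its mean plus centered noise. Then $\widehat\Psi_l-\Psi_l=\sum_{S\neq\emptyset}\Omega_{l,S}$, where $\Omega_{l,S}$ uses the noise for the factors in $S$ and the mean for the others.

Write $E\Omega_{l,S}^2$ as a double integral. The expectation factors over clusters. In a cluster that meets $S$, cross terms between different $s$ vanish. Apply the integral bound in (6) to a factor of highest level in $S$, the supremum bound to the other factors in $S$, and (5) outside $S$. This gives
$$
E\Omega_{l,S}^2\lesssim v(S)\,2^{|l_S|-\max_{i\in S}l_i-2\gamma|l_{S^c}|}.\tag{9}
$$

**3. Sets with $|S|=k\ge2$.** Put $u=|l_S|$, $w=|l_{S^c}|$ and $z=\max_{i\in S}l_i-u/k\ge0$. Then
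$$\|l-o^S\|_1\le|u-h|+2jz+w.$$
For $l\in\Lambda(H)$ we therefore have $u+w\le h+(|u-h|+2jz+w)/(8j)$. This forces $(u-h)_+\le z/2$. The exponent in (9) thus satisfies, for some $c>0$,
$$
\begin{aligned}
(1-1/k)u-z-2\gamma w&\le(1-1/k)h-\tfrac12(h-u)_+-\tfrac12z-2\gamma w\\
&\le(1-1/k)h-c\|l-o^S\|_1 .
\end{aligned}
$$
Summing $L^2$ norms over $l$ gives $E(\sum_{l\in\Lambda}\Omega_{l,S})^2\lesssim v(S)H^{1-1/k}$.

**4. Sets $S=\{i\}$.** Both index sets are closed under lowering a coordinate, because $\operatorname{dist}$ is 1-Lipschitz. With the other levels fixed, the sum over $l_i$ therefore telescopes to the noise of one empirical projection $\widehat\Pi$. The argument of Step 2 bounds its second moment by a constant times $v(S)2^{-2\gamma|l_{S^c}|}$. Summing $L^2$ norms over the other levels gives the bound $v(S)$.

**5. The second bound.** For $l\in\Lambda(H,H')$,
$$
|l_S|-\max_{i\in S}l_i\le|l|-\max_il_i\le|l|-\frac{l_1+l_2}2\le\frac{h^++(h')^+}2.
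$$
There are $\lesssim(h+2)^j$ tuples. By (9) and the triangle inequality,
$$E\Big(\sum_{l\in\Lambda}\Omega_{l,S}\Big)^2\lesssim v(S)(h+2)^{2j+j/\gamma}(HH')^{1/2}.$$
Finally, sum over the finitely many sets $S$. ∎

Reciprocals are reduced to products as follows. Given pilot functions $\widehat W_1,\dots,\widehat W_J$ with values in $[c_f^2/16,C_f^2]$, define $\phi_0,\dots,\phi_{J-1}$ by the identity
$$
\frac1w=\sum_{i=0}^{J-1}\phi_i\,w^i+\frac1w\prod_{p=1}^J\Big(1-\frac w{\widehat W_p}\Big),\qquad w>0.\tag{10}
$$
The $\phi_i$ are polynomials in the $1/\widehat W_p$, so they are uniformly bounded. Below, clipping always means projection onto $[c_f^2/16,C_f^2]$.

### A.2 Pooling before division

**Proposition 1.** There are estimators with $E_P(\widehat T_A-T_A)^2\lesssim\rho^2$ for $A\in\{Y,D\}$ and all $P\in\mathcal M^{\rm com}$.

*Proof.* **1. Weights.** If all $n_s=1$, use the estimator zero. Otherwise discard the sites with one record, and put
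$$K=\rho^{-1/(2\gamma)},\qquad\omega_s=\min\{n_s\rho^2,\ n_s^2\rho^2/K\}.$$
By (4), $\sum_s\omega_s=1$. The two upper bounds on $\omega_s$ and the Cauchy–Schwarz inequality give
$$
\sum_s\frac{\omega_s^2}{n_s^2}\le\frac{\rho^2}K,\qquad
\max\Big\{\sum_s\frac{\omega_s^2}{n_s},\ \frac1N\Big\}\le\min\Big\{\rho^2,\frac{\rho}{\sqrt K}\Big\}.\tag{11}
$$
Let $W=\sum_s\omega_sW_s$ and $G_A=\sum_s\omega_sG_{As}$. By (3), $T_A=\int f_{\rm T}G_A/W$.

**2. Groups.** Let $J=\lceil1+1/\gamma\rceil$, and form groups $g=0,\dots,2J-1$.

- A site with $n_s\ge4J$ gives two disjoint blocks of size $\lfloor n_s/(4J)\rfloor$ to every group, with weight $\omega_{gs}=\omega_s$.
- A smaller site draws an independent uniform label $g$. It gives two one-record blocks to that group, with weight $\omega_{gs}=2J\omega_s$, and has weight zero in the other groups.

Every block has size $\gtrsim n_s$, and $\omega_{gs}\le2J\omega_s$. Put $W^{(g)}=\sum_s\omega_{gs}W_s$ and $G_A^{(0)}=\sum_s\omega_{0s}G_{As}$. These functions are bounded and are unbiased for $W$ and $G_A$ over the labels. Uniformly in $x$,
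$$
E(W^{(g)}-W)^2+E(G_A^{(0)}-G_A)^2\lesssim\sum_{s:\,n_s<4J}\omega_s^2\lesssim\rho^2.\tag{12}
$$

**3. Pilots.** For $p=1,\dots,J$, take $g=J+p-1$ and $2^l\asymp\rho^{-1/(1+\gamma)}$. Let $\widehat W_p$ be the clipped value of $\sum_s\omega_{gs}(\widehat\Pi_lq_{0s})(\widehat\Pi_lq_{1s})$, using one block for each factor.

Given the labels, the unclipped statistic has bias $\lesssim2^{-\gamma l}$ for $W^{(g)}$. By (6) and (11), its variance is $\lesssim4^l\rho^2$. Hence, pointwise,
$$
E[(\widehat W_p-W)^2\mid\text{labels}]\lesssim\rho^{2\gamma/(1+\gamma)}+(W^{(g)}-W)^2.
$$
The pilots are conditionally independent. Multiplying these bounds and using (12) gives $E\prod_p(1-W/\widehat W_p)^2\lesssim\rho^2$.

Apply (10) with $w=W(x)$, and then use (12) again. Up to an error of $L^2$ norm $\lesssim\rho$, the quantity $T_A$ equals
$$
\sum_{i=0}^{J-1}\int\phi_i\,f_{\rm T}\,G_A^{(0)}W^{(1)}\cdots W^{(i)}.\tag{13}
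$$

**4. Products.** Condition on the labels and the pilots. By (2), each term of (13) is a difference of two integrals of the form (7). One cluster contains only $f_{\rm T}$, with the target sample as its block. Each of the groups $0,\dots,i$ supplies a cluster of two factors.

Estimate each integral by Lemma 1 with $\Lambda(H)$ and $H=K^2$. The bias is $\lesssim H^{-\gamma}=\rho$. By (11), $v(S)\lesssim\rho^2$ when $|S|=1$. When $|S|=k\ge2$,
$$
v(S)H^{1-1/k}\lesssim(\rho/\sqrt K)^kK^{2-2/k}=\rho^kK^{-(k-2)^2/(2k)}\le\rho^2.
$$
This proves the bound. Averaging the estimator over the labels removes the randomization and cannot increase the mean-square error. ∎

### A.3 Division within sites

Let $n_s=n$ and $M\le n^\nu$. Put
$$J=\Big\lceil\frac{(\nu+1)(2\gamma+1)}{2\gamma}\Big\rceil,\qquad C_0=2J+1,\qquad\kappa=(\log_2n)^{C_0}.$$
For $a,\ell\in(0,1]$, set $H=(a\ell)^{-1/\gamma}$ and $H'=\ell^{-1/\gamma}$. For any $\kappa'\ge1$, the definitions give
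$$
\begin{aligned}
\ell\ge R_k/a&\iff H^{1-1/k}\le Mn^k(a\ell)^2,\\
\ell\ge\kappa' U_k(a)&\iff (\kappa')^{2+1/\gamma}(HH')^{1/2}\le Mn^k(a\ell)^2.
\end{aligned}\tag{14}
$$
The same equivalences hold with all inequalities reversed.

**Proposition 2.** Let $n\ge4J+2$, and split each site into $4J+2$ blocks of size $\lfloor n/(4J+2)\rfloor$. Suppose $a,\ell\in(0,1]$ satisfy $\ell\ge\rho/a$ and $\ell\ge\min\{R_k/a,\kappa U_k(a)\}$ for all $k\ge3$.

Then there are site averages $\widehat T_A$, using the target sample and $4J$ blocks per site, such that at every $P\in\mathcal M^{\rm av}$,
$$
|\widehat T_A-T_A|\le C_1\ell\mu+\Xi_A,\qquad \Xi_A\ge0,\qquad E\,\Xi_A^2\le(C_1a\ell)^2.
$$
Here $C_1\ge1$ is a constant. No relation between $a$ and $\mu$ is required.

*Proof.* **1. Pilots.** At each site use $2J$ blocks to form $J$ independent clipped pilots $(\widehat\Pi_lq_{0s})(\widehat\Pi_lq_{1s})$, with $2^l\asymp n^{1/(2\gamma+1)}$. By (5) and (6), each has pointwise mean-square error $\lesssim n^{-2\gamma/(2\gamma+1)}$ for $W_s$.

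The remainder in (10) at $w=W_s(x)$ therefore has second moment $\lesssim n^{-\nu-1}\le R_1^2\le(a\ell)^2$. Up to an error of $L^2$ norm $\lesssim a\ell$, the quantity $T_A$ equals
$$
\sum_{i=0}^{J-1}\int f_{\rm T}\,\frac1M\sum_s\phi_{is}\,G_{As}W_s^i .
$$

Condition on the pilots. Each term is a difference $\Psi^+-\Psi^-$ of integrals (7) with $j=2i+3\le C_0$ factors. Factors 1 and 2 are $(r_{A1s},q_{0s})$ in $\Psi^+$ and $(r_{A0s},q_{1s})$ in $\Psi^-$, and the remaining factors coincide. There are two clusters: the target density, and all site factors together with weights $1/M$. Estimate both integrals over $\Lambda(H,H')$, using $2J$ further blocks per site. The result is a site average.

**2. Bias.** First consider the omitted tuples with $l_3+\dots+l_j>(h')^+$. Summing $\Psi^+_l-\Psi^-_l$ over all $l_1,l_2$ reassembles $G_{As}$. By (5) and (8), the contribution of these tuples is at most a constant times
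$$
2^{-\gamma h'}\,\frac1M\sum_s\int|G_{As}|\ \lesssim\ \ell\mu.
$$
The last step uses (1), (2) and $f_{\rm T}\ge c_f$. The other omitted tuples lie outside $\Lambda(H)$ and contribute $\lesssim H^{-\gamma}=a\ell$.

**3. Variance.** Since $N=Mn$, we have $v(S)\lesssim(Mn^{|S|})^{-1}$. Also $h+2\lesssim\log_2n$, because $a\ell\ge n^{-(\nu+1)/2}$. The assumptions on $\ell$ and (14) give $V_k\lesssim Mn^k(a\ell)^2$ for every $k$. Lemma 1 then bounds the conditional variance by a constant times $(a\ell)^2$. ∎

### A.4 Score inversion

**Lemma 2.** Let $0\le\varepsilon\le1/4$. Suppose that at every law in a model, and for $A\in\{Y,D\}$,
$$|\widehat T_A-T_A|\le\varepsilon\mu+\Xi_A,\qquad \Xi_A\ge0,\qquad E\,\Xi_A^2\le\sigma^2.$$
Then $I(\varepsilon,\sigma)$ is honest and $E|I(\varepsilon,\sigma)|\lesssim\min\{1,\varepsilon+\sigma/\mu\}$.

*Proof.* Put $r=\sigma\sqrt{2/\alpha}$. With probability at least $1-\alpha$, both $\Xi_A$ are at most $r$. On that event $\mu\le\frac43(|\widehat T_D|+r)$. Since $T_Y=\theta T_D$ and $|\theta|\le1$,
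$$|\widehat T_Y-\theta\widehat T_D|\le2(\varepsilon\mu+r)\le3(\varepsilon|\widehat T_D|+r).$$
This proves coverage.

If $\Xi_D\le\mu/4$, then $|\widehat T_D|\ge\mu/2$ and the length is at most $6\varepsilon+12r/\mu$. The opposite event has probability at most $4\sigma/\mu$, and the length never exceeds 2. ∎

## B Lower-bound constructions and proofs

### B.1 Admissible site laws and testing bounds

Fix $0<a\le1/4$ and put $\pi_z(t)=\{1+(2z-1)(2t-1)a\}/4$, so that $\pi_z(t)\ge3/16$. For binary $z,t,y$, consider the following density of $(X,Z,D,Y)$:
$$
p(x,z,t,y)=q_z(x)\Big\{\pi_z(t)+\frac{(2y-1)g_z(x)}2\Big\}.\tag{15}
$$
The next realization adapts CausalSmith [2026, Algorithm 2].

**Lemma 3 (Realization).** There is $c_1>0$ with the following property. Suppose that $q_z-1/2$ and $g_z$ have Hölder norm at most $c_1$, that $\int(q_0+q_1)=1$, and that $|g_1-g_0|\le a$. Then (15) is the observed law of a site satisfying Assumptions 2 and 3, with $\Delta_D=a$ and $\Delta_Y=g_1-g_0$.

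*Proof.* Here $f=q_0+q_1$, $e=q_1/f$, $m_{Dz}=2\pi_z(1)$ and $m_{Yz}=1/2+g_z$. For small $c_1$, these satisfy Assumption 3 and all cell probabilities are positive.

Given $X=x$, assign mass $p(1,y\mid Z=0,x)$ to always-takers with $Y(1)=y$. Assign mass $p(0,y\mid Z=1,x)$ to never-takers with $Y(0)=y$. Set their other potential outcomes to zero. Give the remaining mass $a$ to compliers, with conditionally independent outcomes and
$$
P(C=1,Y(t)=y\mid x)=\frac{a+(2t-1)(2y-1)(g_1-g_0)(x)}2\ge0.
$$
Drawing $Z$ independently with probability $e(x)$ reproduces (15). ∎

Let $\mathcal P_a$ be the subset of $\mathcal M^{\rm av}$ on which $f_{\rm T}=1$ and $\Delta_{Ds}=a$ for every $s$. Any list of admissible sites with $\Delta_{Ds}=a$ yields a member of $\mathcal P_a$: give the target uniform covariates and the average of the sites' conditional latent laws. Then
$$\mu=a,\qquad\theta=\frac1{aM}\sum_s\int\Delta_{Ys}.$$
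This member lies in $\mathcal M^{\rm com}$ if the $\Delta_{Ys}$ coincide.

We mostly use the choice
$$q_z=\frac{1+w}2+(2z-1)u,\qquad g_z=\frac v{2q_z}.$$
Let $P_0$ be the law with $w=u=v=0$. Then
$$
\frac{dP}{dP_0}=1+\psi,\qquad
\psi=w+2(2z-1)u+\frac{(2y-1)v}{2\pi_z(t)},\qquad
\Delta_Y=-\frac{uv}{q_0q_1}.\tag{16}
$$
The terms of $\psi$ in $u$ and $v$ have conditional mean zero given $X$ under $P_0$.

Fix a nonzero smooth function $b$ with $0\le b\le1$ and compact support in $(0,1)^d$. Write $b_E$ for its affine copy on a cube $E$. We use a standard scaling fact. For $K\ge1$, a sum of copies of a fixed smooth bump on disjoint cubes of side $\asymp K^{-1/d}$, with coefficients at most $cK^{-\gamma}$ in absolute value, has Hölder norm $\lesssim c$.

**Lemma 4 (Cellwise comparison).** Partition $[0,1]^d$ into $\bar K\ge n$ cells of equal volume. Consider two priors on $\psi$. Suppose that under each of them:

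- $|\psi|\le1/2$;
- $\psi$ has $P_0$-integral zero on every cell;
- the restrictions of $\psi$ to different cells are independent.

For $o_1,\dots,o_p$ i.i.d. from $P_0$ conditioned on any one cell, suppose that the difference between the two prior means of $\prod_{i\le p}\psi(o_i)$ has second moment at most $\Upsilon_p$. Then the two mixture laws of $n$ records satisfy
$$
\mathrm{KL}\le e\bar K\sum_{p=1}^n\frac{(2n/\bar K)^p}{p!}\Upsilon_p .
$$

*Proof.* The cell labels of the records are i.i.d. uniform for every $\psi$. Given the labels, different cells are independent under both mixtures.

In a cell with $m$ records, each mixture likelihood is the prior mean of $\prod_{i\le m}(1+\psi(o_i))$, which is at least $2^{-m}$. Expand the difference of the two likelihoods over subsets of the records. The terms are orthogonal, because each has mean zero in every argument. The conditional chi-square divergence, and hence the conditional KL divergence, is at most $2^m\sum_{p\ge1}\binom mp\Upsilon_p$.

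Now $m$ is binomial with parameters $n$ and $1/\bar K$, so
$$E\Big[2^m\binom mp\Big]=\binom np\Big(\frac2{\bar K}\Big)^p\Big(1+\frac1{\bar K}\Big)^{n-p}\le e\,\frac{(2n/\bar K)^p}{p!}.$$
Sum over the cells. ∎

**Lemma 5 (From mixtures to length).** Put $\epsilon=(1-\alpha)/4$ and let $\vartheta>0$. For each $\tau\in[-1,1]$, take a prior on a set $\mathcal P$ of laws, with mixture $Q_\tau$ for the data. Suppose that $\mathrm{TV}(Q_\tau,Q_0)\le\epsilon$, and that $|\theta-\tau\vartheta|\le\epsilon\vartheta$ with prior probability at least $1-\epsilon$.

Then every interval with coverage $1-\alpha$ on $\mathcal P$ satisfies $\sup_{\mathcal P}E|I|\ge(1-\alpha)\vartheta/2$. If $\theta=\tau\vartheta$ almost surely under each prior, this holds for all measurable confidence sets.

*Proof.* Under $Q_0$, the $\epsilon\vartheta$-enlargement of $I$ contains $\tau\vartheta$ with probability at least $1-\alpha-2\epsilon=(1-\alpha)/2$. Integrating over $\tau\vartheta\in[-\vartheta,\vartheta]$ gives
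$$E_{Q_0}|I|+2\epsilon\vartheta\ge(1-\alpha)\vartheta.$$
In the exact case no enlargement is needed, so connectedness is not used. ∎

### B.2 The pair barrier

**Proposition 3.** Every measurable confidence set with coverage $1-\alpha$ on $\mathcal P_a\cap\mathcal M^{\rm com}$ has worst-case expected length $\gtrsim\min\{1,\rho/a\}$ there.

*Proof.* **1. Construction.** Take $K$ and $\omega_s$ as in Proposition 1, with $K=1$ if $\rho=1$. Use a grid of $\bar K=\lceil K^{1/d}\rceil^d$ cubes. For a small constant $c$, put $\eta=cK^{-\gamma}=c\sqrt\rho$.

At each site with $n_s\le K$, use (16) with
$$
w=0,\qquad u=\eta\sum_E\lambda_Eb_E,\qquad v=-\tau\min\{1,a/\rho\}\,u.
$$
The signs $\lambda_E$ are uniform and independent across cubes and sites. The contrast
$$\Delta^\tau=\tau\min\{1,a/\rho\}\frac{u^2}{1/4-u^2}$$
does not depend on the signs, and $|\Delta^\tau|\le5c^2\min\{a,\rho\}$.

At each site with $n_s>K$, use (15) with $q_z=1/2$ and $g_z=(2z-1)\Delta^\tau/2$.

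For small $c$, Lemma 3 applies and all sites have contrast $\Delta^\tau$. The resulting laws lie in $\mathcal M^{\rm com}$. They have $\theta=\tau\vartheta$ exactly, with $\vartheta\ge4c^2\min\{1,\rho/a\}\int b^2$.

**2. Divergence.** Compare $\tau$ with zero. A site with $n_s>K$ contributes KL divergence
$$\lesssim n_s\|\Delta^\tau\|_\infty^2\lesssim c^4n_s\rho^2=c^4\omega_s.$$
At a site with $n_s\le K$ we have $|\psi|\le5\eta$. Lemma 4 applies with $\Upsilon_1=0$ and $\Upsilon_p\lesssim\eta^4$ for $p\ge2$. Such a site contributes zero if $n_s=1$, and otherwise $\lesssim\eta^4n_s^2/K=c^4\omega_s$.

The total is $\lesssim c^4$. For small $c$, Pinsker's inequality and Lemma 5 finish the proof. ∎

### B.3 The higher-order barriers

**Proposition 4.** Under the conditions of Theorem 2, every interval with coverage $1-\alpha$ on $\mathcal P_a$ has worst-case expected length $\gtrsim\ell_1(a)$ there.

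*Proof.* Write $\ell=\ell_1(a)$. Proposition 3 suffices if $\ell=\min\{1,\rho/a\}$. It also suffices if $n$ is below any fixed threshold, since then $\rho\gtrsim1$.

We may therefore assume that $n$ is large and $\rho/a<\ell\le1$. Then $a>R_2$, so $U_k(a)<1$ for $k\ge3$. Hence $\ell=\min\{R_k/a,U_k(a)\}$ for some $k\ge3$.

**1. Two resolutions.** Put
$$r=a\ell,\qquad H=r^{-1/\gamma},\qquad x_i=\max\{a^{-1/(2\gamma)},H^{1/i}\}.$$
Apply (14) with $\kappa'=1$, noting that $(HH')^{1/2}=Ha^{1/(2\gamma)}$. This gives
$$H/x_i\le Mn^ir^2\quad\text{for all }i\ge2,\qquad\text{with equality at }i=k.$$
Therefore $x_{k-1}\ge nx_k$. Since $n>1$, we must have $x_{k-1}=H^{1/(k-1)}$, and so $H\ge(nx_k)^{k-1}$. Because $H\le n^{(\nu+1)/(2\gamma)}$, the order $k$ is bounded by a constant.

Set $j=k-2$, $K_2=x_k$ and $K_1=(H/K_2^2)^{1/j}$. From $(nK_2)^{k-1}\le H\le K_2^k$ and the equality at $i=k$, we obtain
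$$
n\le K_1\le K_2,\qquad K_2^{-2\gamma}\le a,\qquad K_1^{-\gamma j}K_2^{-2\gamma}=r,\qquad K_1^jK_2=Mn^kr^2.\tag{17}
$$

**2. Construction.** Fix a smooth function $b^0$ with compact support in $(0,1)^d$, with $|b^0|\le1$ and $\int b^0=0$, and equal to one on a fixed subcube. Use a grid of $\bar K=\lceil K_1^{1/d}\rceil^d$ coarse cells. In each cell, divide the copy of that subcube into $m=\lceil(K_2/K_1)^{1/d}\rceil^d$ fine cubes. Put $\eta_1=cK_1^{-\gamma}$ and $\eta_2=cK_2^{-\gamma}$.

Independently for every site and coarse cell $E$, draw the following independent variables:

- a binomial variable $\iota$ with parameters $j$ and $1/2$, which defines $\xi=\iota/j$ and $\zeta=(-1)^\iota$;
- a sign $\chi$ with mean $\tau$;
- a uniform sign $\lambda_{E'}$ for each fine cube $E'\subset E$.

On $E$, use (16) with
$$
w=\eta_1\xi\,b^0_E,\qquad u=\eta_2\sum_{E'}\lambda_{E'}b_{E'},\qquad v=-\chi\zeta u.
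$$
These functions have Hölder norm $\lesssim c$. The contrast vanishes off the support of $u$, and on that support
$$\Delta_Y=\frac{\chi\zeta u^2}{(1+\eta_1\xi)^2/4-u^2}.$$
Thus $|\Delta_Y|\le5\eta_2^2\le5c^2a$ by (17). For small $c$, Lemma 3 applies.

**3. Separation.** For smooth $\Phi$, the mean value theorem for finite differences gives
$$
E[\zeta\Phi(\xi)]=2^{-j}\sum_{i=0}^j(-1)^i\binom ji\Phi(i/j)=\frac{(-1)^j\Phi^{(j)}(\xi^*)}{(2j)^j}\tag{18}
$$
for some $\xi^*\in[0,1]$. In particular, $E[\zeta\xi^i]=0$ for $i<j$.

On the support of $u$, take $\Phi(\xi)=1/(q_0q_1)$, where $q_z=(1+\eta_1\xi)/2+(2z-1)u\in(0,1)$. Then
$$
(-1)^j\Phi^{(j)}=\Big(\frac{\eta_1}2\Big)^jj!\sum_{i=0}^jq_0^{-1-i}q_1^{-1-j+i}\ge\Big(\frac{\eta_1}2\Big)^j .
$$
The function $u^2$ is deterministic, and $\int u^2\asymp\eta_2^2$. The prior mean of $\theta$ is therefore $\tau\vartheta$, where
$$\vartheta\gtrsim\eta_1^j\eta_2^2/a=c^k\ell.$$

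The effect is a sum of $M\bar K$ independent terms, each at most $5\eta_2^2/(aM\bar K)$ in absolute value. By (17), $MK_1r^2=K_1^{k-1}K_2/n^k\ge1$. Hence
$$
\frac{\operatorname{Var}\theta}{\vartheta^2}\lesssim\frac{c^{4-2k}K_2^{-4\gamma}}{MK_1r^2}\le c^{4-2k}n^{-4\gamma}.\tag{19}
$$

**4. Divergence.** For $p$ records in one coarse cell, expand $\prod_{i\le p}\psi(o_i)$ into $3^p$ terms according to (16). The prior mean of a term can depend on $\tau$ only if all three of the following hold:

- It has an odd number of $v$ factors, so that it contains $\chi\zeta$.
- It has at least $j$ factors $w$, by (18).
- Each fine cube carries an even number of its $u$ and $v$ factors in total, because the signs $\lambda$ are uniform.

Such a term has at least two $u$ or $v$ factors, and two of the records lie in the same fine cube. In particular $p\ge j+2=k$, so we may take $\Upsilon_p=0$ for $p<k$.

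For $p\ge k$, the coefficients in (16) are at most 3 in absolute value. The difference of the prior means is therefore at most $2\cdot9^p\eta_1^j\eta_2^2$. It vanishes unless two records share a fine cube, an event of probability at most $p^2/m$. So we may take
$$\Upsilon_p=4\cdot81^p\,p^2\,\eta_1^{2j}\eta_2^4/m.$$
Apply Lemma 4 at each site, using $n\le\bar K$ and (17):
$$
\mathrm{KL}(Q_\tau,Q_0)\lesssim\frac{Mn^k\eta_1^{2j}\eta_2^4}{\bar K^{k-1}m}\le\frac{c^{2k}Mn^kr^2}{K_1^{j}K_2}=c^{2k}.
$$

**5. Conclusion.** Choose $c$ so small that Pinsker's inequality gives $\mathrm{TV}(Q_\tau,Q_0)\le\epsilon$. For $n$ above a fixed threshold, (19) and Chebyshev's inequality give the concentration required in Lemma 5. That lemma yields the lower bound $(1-\alpha)\vartheta/2\gtrsim\ell$. ∎

**Remark 1 (Fixed site size).** Fix $n\ge2$ and $a$. Run the construction of Step 2 with $k=n+1$, $K_1=n$ and $K_2=\max\{n,a^{-1/(2\gamma)}\}$. Then $\Upsilon_p=0$ for all $p\le n$, so the mixtures $Q_\tau$ coincide. The number $\vartheta>0$ does not depend on $M$, and $\operatorname{Var}\theta=O(1/M)$. Lemma 5 gives $\liminf_{M\to\infty}\mathcal L^{\rm av}(a)>0$.

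## C Proofs of the main results

**Proof of Theorem 1.** Combine Proposition 1 with Lemma 2, taking $\varepsilon=0$ and $\sigma$ a constant multiple of $\rho$. This gives the single interval and the upper bound. Proposition 3 gives the lower bound, since its laws have $\mu=a$.

For the explicit formula, let $\gamma\le1/4$, $\Sigma=\sum_{n_s\ge2}n_s^2$ and $r=\Sigma^{-2\gamma/(4\gamma+1)}$. Then $r^{-1/(2\gamma)}\ge\Sigma^{1/2}\ge n_s$. Every minimum in (4), evaluated at $r$, therefore equals its second entry. These entries sum to one, so $\rho=r$. ∎

**Proof of Theorem 2.** Proposition 4 gives the lower bound. If $n<4J+2$, then $\rho\gtrsim1$ and the interval $[-1,1]$ attains the upper bound. Otherwise we use the two blocks per site left free by Proposition 2 to choose its tuning.

**1. Preliminary strength.** Let $\tilde\mu=M^{-1}\sum_s\int G_{Ds}$. By (2), the density bounds and $\Delta_{Ds}\ge0$, we have $\tilde\mu\asymp\mu$.

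Lemma 1 with $j=2$, one cluster and $H=\rho^{-1/\gamma}$ gives an estimator $\hat\mu$ with
$$E(\hat\mu-\tilde\mu)^2\lesssim\rho^2+\frac1{Mn}+\frac{H^{1/2}}{Mn^2}\lesssim\rho^2.$$
Put $\hat a=\min\{1,\max\{\rho,\hat\mu\}\}$ and $\ell=\ell_\kappa(\hat a)$.

**2. The interval.** If $C_1\ell>1/4$, report $[-1,1]$. Otherwise $\ell<1$, so Proposition 2 applies with tuning $(\hat a,\ell)$. In that case report $I(C_1\ell,C_1\hat a\ell)$.

The tuning is independent of the data used in Proposition 2. By Lemma 2, the interval is honest conditionally on $\hat a$. In both cases its conditional expected length is
$$\lesssim\ell_\kappa(\hat a)(1+\hat a/\mu).$$

**3. Length.** If $\mu\le\rho$, then $\ell_\kappa(\mu)=1$ and the bound is trivial. Suppose $\mu>\rho$. On the event $|\hat\mu-\tilde\mu|\le\tilde\mu/2$ we have $\hat a\asymp\mu$. Each branch of $\ell_\kappa$ is a power of its argument with exponent in $[-1,0]$, so $\ell_\kappa(\hat a)\asymp\ell_\kappa(\mu)$ on that event.

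The complementary event has probability $\lesssim\rho/\mu\le\ell_\kappa(\mu)$. Thus $E|I|\lesssim\ell_\kappa(\mu)$. Since $\ell_\kappa$ is nonincreasing, the frontier bound follows. ∎

**Proof of Corollary 1.** We have $\ell_\kappa(a)\le R/a$. Since $U_k(1)\ge R_k$, we also have $\ell_1(a)\ge\ell_1(1)=R$.

Put $H=R^{-1/\gamma}$. By (14),
$$M=H^{2\gamma}\max_kH^{1-1/k}n^{-k},$$
and the maximizing indices are those with $R_k=R$. The ratio of term $k$ to term $k-1$ is $H^{1/(k(k-1))}/n$, which decreases in $k$. So $k$ is a maximizer exactly when $n^{k(k-1)}\le H\le n^{k(k+1)}$. The displayed expression for $M$ increases in $H$ and equals $n^{\nu_k}$ at $H=n^{k(k-1)}$. This proves part 1.

For part 2, necessity follows from $\ell_1(a)\ge\min\{1,\rho/a\}$. If $a\ge\rho\ge R_2$, then $U_k(a)\le n^{-\gamma/(2\gamma+1)}$ for all $k\ge3$. Hence
$$\ell_\kappa(a)\le\rho/a+\kappa n^{-\gamma/(2\gamma+1)},$$
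which proves sufficiency. ∎

**Proof of Corollary 2.** Proposition 2 with $a=1$ and $\ell=R$ gives a site average with error $\lesssim R$. For $n<4J+2$, the estimator zero suffices. Proposition 1 gives an unrestricted estimator with error $\lesssim\rho$.

Conversely, suppose a site average has worst-case mean-square error $\sigma^2$ over $\mathcal M^{\rm com}$. Fix $f_{\rm T}=1$, and let $\bar\psi$ be $\psi$ with the target sample integrated out. Consider any admissible site law with $\Delta_D=1/4$. Taking $M$ copies of it gives a law in $\mathcal M^{\rm com}$, so Jensen's inequality yields
$$\Big(E\bar\psi-\int\Delta_Y\Big)^2+\frac{\operatorname{Var}\bar\psi}M\le\sigma^2.$$
It follows that $\bar T=M^{-1}\sum_s\bar\psi(\mathcal S_s)$ has mean-square error at most $2\sigma^2$ throughout $\mathcal P_{1/4}$, where the sites may differ. The interval $4\bar T\pm4\sigma\sqrt{2/\alpha}$, intersected with $[-1,1]$, has coverage $1-\alpha$ there. Proposition 4 gives $\sigma\gtrsim\ell_1(1/4)\ge R$.

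Finally, $R=\rho$ for $M\le n^{1+12\gamma}$ by Corollary 1. For larger $M$ we have $\rho=R_2$, and
$$\frac R\rho\ge\frac{R_3}{R_2}=\Big(\frac M{n^{1+12\gamma}}\Big)^{\gamma/((4\gamma+1)(6\gamma+2))}.$$
This tends to infinity when $M/n^{1+12\gamma}\to\infty$. ∎

## References

Anderson, T. W. and Rubin, H. (1949). Estimation of the parameters of a single equation in a complete system of stochastic equations. *Annals of Mathematical Statistics* 20.

Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* 50.

Birgé, L. and Massart, P. (1995). Estimation of integral functionals of a density. *Annals of Statistics* 23.

Bonhomme, S., Jochmans, K. and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304, revised 2026.

CausalSmith (2026). Honest confidence intervals for transported complier effects with rough nuisance functions. CSWP-2026-030v3.

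Chen, Z. and Huang, M. (2025). Generalizing causal effects with noncompliance. Preprint.

Clark, J. M., Rott, K. W., Hodges, J. S. and Huling, J. D. (2023). Causally-interpretable random-effects meta-analysis. arXiv:2302.03544.

Dahabreh, I. J., Robertson, S. E., Petito, L. C., Hernán, M. A. and Steingrimsson, J. A. (2023). Efficient and robust methods for causally interpretable meta-analysis. *Biometrics* 79.

Greenland, S. and Robins, J. M. (1985). Estimation of a common effect parameter from sparse follow-up data. *Biometrics* 41.

Kerkyacharian, G. and Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. *Annals of Statistics* 24.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.

Lin, D. Y. and Zeng, D. (2010). On the relative efficiency of using summary statistics versus individual-level data in meta-analysis. *Biometrika* 97.

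Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3.

Robins, J., Li, L., Mukherjee, R., Tchetgen Tchetgen, E. and van der Vaart, A. (2017). Minimax estimation of a functional on a structured high-dimensional model. *Annals of Statistics* 45.

Rudolph, K. E. and van der Laan, M. J. (2017). Robust estimation of encouragement design intervention effects transported across sites. *Journal of the Royal Statistical Society B* 79.

Tian, K., Kong, W. and Valiant, G. (2017). Learning populations of parameters. *Advances in Neural Information Processing Systems* 30.

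Zeng, Z., Kennedy, E. H., Bodnar, L. M. and Naimi, A. I. (2025). Efficient generalization and transportation. arXiv:2302.00092.
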